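\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{localassumption}{Assumption 3L}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\AME}{\mathrm{AME}_0^+}
\newcommand{\ATT}{\mathrm{ATT}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A Short Proof of Identification with a Bunching Design}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caetano, Caetano, Goff and Nielsen (2025) use bunching to identify the average marginal effect of an endogenous treatment, with no instruments and no parametric restrictions. We prove their main theorem, in corrected form, in about a page. The proof compares the probabilities of two small events and evaluates one elementary integral. This replaces the change-of-variables, convolution and Fourier inversion steps of the original argument. It requires less smoothness, and it allows the characteristic function of the outcome to have zeros. The theorem is false exactly as printed: its constant $2\pi$ must be $\pi$, its integral may need a convergence factor, and one density assumption must be read locally, as it is in the original proof. We show that each amendment is necessary.
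\end{abstract}

\section{Introduction}

This paper gives a short proof that bunching in a treatment variable identifies the average marginal effect of the treatment at the bunching point. The result is the main theorem, Theorem 3.2, of \citet{CCGN}, henceforth CCGN. Its printed statement needs repair, and we prove the repaired statement.

In the setting of that theorem, the treatment has a mass point at the lower end of its support and a density just above it. CCGN's example is the effect of cigarettes smoked during pregnancy on birth weight, with most mothers bunched at zero. Just above zero, the regression slope of the outcome on the treatment is the sum of a causal effect and a selection bias. The task is to find the bias.

Call an observation's \emph{selection} the amount by which its expected untreated outcome differs from that of a marginal smoker. Our proof follows a single quantity: the probability that selection lies within $t$ of zero. On the smokers' side, this probability is, to first order, $t$ times the density of the treatment divided by the size of the bias. On the nonsmokers' side it is the same to first order. There it can be recovered from the outcome, because all nonsmokers take the same dose.

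CCGN work instead with densities, and reach the theorem after six intermediate results. They invert the selection function, differentiate the inverse to obtain a density, take the boundary limit of that density, and transfer it between conditioning events. They then derive a convolution equation with the Helly--Bray theorem, differentiate it, and appeal to Fourier inversion. None of these steps is needed here. We obtain the formula from the mean value theorem, Fubini's theorem and dominated convergence. The outcome need not have a density, and the distribution of selection need be differentiable at only one point. One more paragraph, using the reflection principle, treats a case that the original proof leaves open: the characteristic function in the denominator of the formula may vanish, even on intervals.

The statement requires three amendments. First, the constant $2\pi$ must be $\pi$. Among the bunched observations, the density of selection jumps at zero, and Fourier inversion at a jump returns the midpoint. The printed formula therefore subtracts twice the bias. Second, the integral in the formula can diverge, so we insert a convergence factor. This changes nothing when the integral converges. Third, the assumption that selection has a density at zero must refer to the observations at or near the bunching point. CCGN's proof uses it in this form, and under the unconditional reading the effect is not identified.

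Identification from bunching goes back to \citet{Saez}. The line of work relevant here starts with the exogeneity test of \citet{Caetano} and continues with \citet{CCN22,CCN24}. The identification strategy is entirely CCGN's: they compare the treatment with selection at the margin, sign the bias by the jump in the mean outcome, and remove the noise using the outcomes just above the bunching point. We know of no proof of their theorem other than their own. Our analytic tools are classical. The limit that replaces Fourier inversion is a case of the theorem of \citet{Fatou} on Poisson integrals, which we prove directly. The uniqueness argument for distributions on a half-line is standard; see \citet{Smith} for a closely related result. Boundary effects are also well known in deconvolution \citep{ZK,DG,Lee}, although we have not seen their consequence for CCGN's formula pointed out.

Section \ref{sec:model} sets up the problem, and Section \ref{sec:id} states the identification result. Section \ref{sec:amend} shows why the amendments are needed, and Section \ref{sec:conclusion} concludes. Appendix \ref{ap:proofs} contains the proof of the main result, and Appendix \ref{ap:amend} the proofs for Section \ref{sec:amend}.

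\section{The identification problem near the bunching point}\label{sec:model}

We use CCGN's model and their numbering of the assumptions. We drop the observation index and translate the bunching point to zero. The potential outcomes are $Y(x)$, and the data reveal the joint distribution of the treatment $X$ and the outcome $Y=Y(X)$. A latent selection variable $X^*$ determines the treatment through
\[
X=\max\{X^*,0\},\qquad F_X(0)=\Pp(X=0)>0.
\]
We write $g(0^+)$ for $\lim_{x\downarrow0}g(x)$. As in CCGN, the conditional means that appear are finite, and a density is the derivative of a distribution function. Conditional distributions given $X^*=x$ are fixed versions, equal for $x>0$ to those given $X=x$.

The parameter of interest is the average marginal effect at the bunching point,
\[
\AME:=\lim_{x\downarrow0}\frac{\ATT(x)}{x},\qquad\text{where}\quad \ATT(x):=\E[Y(x)-Y(0)\mid X=x].
\]

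\begin{assumption}\label{as:1}
On some open interval with left endpoint $0$:
\begin{enumerate}
\item[(i)] $X$ has a continuous density $f_X$, and $f_X(0^+)\in(0,\infty)$.
\item[(ii)] $\E[Y\mid X=x]$ is differentiable, and both it and its derivative have finite limits as $x\downarrow0$.
\item[(iii)] $\E[Y(0)\mid X=x]$ is differentiable, and its derivative has a finite limit $b\neq0$ as $x\downarrow0$.
\item[(iv)] $\ATT(0^+)=0$, and $\ATT'(0^+)$ exists.
\end{enumerate}
\end{assumption}

The number $b$ is the selection bias, and $\theta:=\sgn(b)$ is its sign. By (ii) and (iv), $\E[Y\mid X=x]$ and $\E[Y(0)\mid X=x]$ have a common limit $\mu$ as $x\downarrow0$. Define
\[
m(x):=\E[Y\mid X=x]-\mu,\qquad s(x):=\E[Y(0)\mid X^*=x]-\mu,\qquad S:=s(X^*).
\]
Then $\ATT(x)=m(x)-s(x)$ for $x>0$. By the mean value theorem, $m(x)/x\to m'(0^+)$ and $s(x)/x\to b$ as $x\downarrow0$, so
\begin{equation}\label{eq:decomp}
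\AME=m'(0^+)-\theta\,|b|.
\end{equation}
The first term is observed. It remains to identify $\theta$ and $|b|$.

Throughout, $I=(0,\delta)$ is an interval on which Assumption \ref{as:1} holds and $\theta s'>0$. On $I$, the function $|s|=\theta s$ is positive and strictly increasing.

\section{Identification from the bunched observations}\label{sec:id}

We first relate $|b|$ to the distribution of $S$ among the bunched observations. We then identify $\theta$ and the characteristic function of that distribution, and combine the results.

\subsection{Counting the observations with little selection}

\begin{assumption}\label{as:2}
$\theta s(x)<0$ for every $x<0$.
\end{assumption}

In the smoking example, this places nonsmokers and light smokers on opposite sides of the marginal smoker. CCGN connect the two sides with the following condition.

\begin{assumption}\label{as:3}
(i) The density of $S$ exists at every point of $s((-\infty,\delta))$ and is right-continuous at $0$. (ii) $s(0)=0$.
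\end{assumption}

Their proof (Appendix A.5 of CCGN) takes part (i) to supply a density at zero for $S$ \emph{conditional on $X^*<\delta$}. We adopt this local reading, and keep only the following part of it.

\begin{localassumption}
$s(0)=0$, and $H(v):=\Pp(S\le v,\ X^*<\delta)$ is differentiable at $v=0$.
\end{localassumption}

The unconditional Assumption \ref{as:3} implies Assumption 3L whenever $\Pp(S\le v,\ X^*\ge\delta)$ is differentiable at $v=0$. This holds, for example, if $s$ is monotonic, or merely bounded away from zero on $[\delta,\infty)$. Section \ref{sec:amend} shows that Assumption 3L excludes no model in which Assumptions \ref{as:1}--\ref{as:4} and the corrected formula both hold.

Let $G(t):=\Pp(|S|\le t\mid X=0)$ be the share of bunched observations with selection at most $t$ in size.

\begin{lemma}\label{lem:count}
Under Assumptions \ref{as:1}, \ref{as:2} and 3L,
\[
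\lim_{t\downarrow0}\frac{G(t)}{t}=c:=\frac{f_X(0^+)}{F_X(0)\,|b|}.
\]
\end{lemma}

This is the counterpart of CCGN's Theorem 3.1. Intuitively, the light smokers with $|S|\le t$ are those who smoke at most about $t/|b|$, and there are about equally many nonsmokers with $|S|\le t$.

\subsection{Identifying the sign and the characteristic function of selection}

Let $\epsilon:=Y-\E[Y\mid X^*]$ be the idiosyncratic part of the outcome.

\begin{assumption}\label{as:4}
(i) $Y$ has a density given $X=0$. (ii) As $x\downarrow0$, the distribution of $\epsilon$ given $X^*=x$ converges weakly to its distribution given $X^*=0$. (iii) $\epsilon$ and $X^*$ are independent given $X=0$.
\end{assumption}

As in CCGN, part (iii) covers the marginal type: $\epsilon$ has the same distribution given $X^*=0$ as given $X=0$. We never use part (i). Define the observable functions
\[
\varphi_0(\xi):=\E[e^{\ii\xi Y}\mid X=0],\qquad \varphi_+(\xi):=\lim_{x\downarrow0}\E[e^{\ii\xi Y}\mid X=x],
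\]
and let $R(\xi):=\E[e^{\ii\xi S}\mid X=0]$.

\begin{lemma}\label{lem:data}
Under Assumptions \ref{as:1}, \ref{as:2}, 3L and \ref{as:4}, both $\theta$ and $R$ are identified:
\begin{enumerate}
\item[(i)] $\theta=\sgn\big(\E[Y\mid X=0^+]-\E[Y\mid X=0]\big)$.
\item[(ii)] The limit $\varphi_+$ exists, and $\varphi_0=R\,\varphi_+$.
\item[(iii)] Among characteristic functions of distributions on the half-line $\{v:\theta v\le0\}$, only $R$ satisfies the equation in (ii).
\end{enumerate}
\end{lemma}

Thus $R=\varphi_0/\varphi_+$ wherever the ratio is defined. Part (iii) is needed only when $\varphi_+$ has zeros.

\subsection{Identifying the average marginal effect}

The last step expresses the limit $c$ in Lemma \ref{lem:count} through $R$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1}, \ref{as:2}, 3L and \ref{as:4}, $\AME$ is identified. With $\theta$ and $R$ given by Lemma \ref{lem:data}, the limit
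\[
J:=\lim_{h\downarrow0}\int_{-\infty}^{\infty}e^{-h|\xi|}R(\xi)\,d\xi
\]
exists in $(0,\infty)$, and
\begin{equation}\label{eq:main}
\AME=\lim_{x\downarrow0}\frac{d}{dx}\E[Y\mid X=x]-\frac{\pi\theta}{J}\cdot\frac{f_X(0^+)}{F_X(0)}.
\end{equation}
If $\int_{-A}^{A}R(\xi)\,d\xi$ converges as $A\to\infty$, its limit is $J$.
\end{theorem}

Equation (7) of CCGN is \eqref{eq:main} with $2\pi$ in place of $\pi$ and $\int\varphi_0/\varphi_+$ in place of $J$. Under the assumptions of Theorem \ref{thm:main}, whenever that integral converges, their expression equals $m'(0^+)-2b$. The true effect is $m'(0^+)-b$.

\section{Why the statement must be amended}\label{sec:amend}

Nothing in this section is used in the proof of Theorem \ref{thm:main}. We begin with the constant.

\begin{example}[A treatment with no effect]\label{ex:constant}
Let $X^*$ have density $e^x/2$ on $(-\infty,0]$ and $1/2$ on $(0,1)$. Let $Z$ be an independent standard normal variable, and set $Y(x)=X^*+Z$ for all $x$. Then $\AME=0$, $s(x)=x$ and $\epsilon=Z$. Assumptions \ref{as:1}--\ref{as:4} and 3L all hold, with $m'(0^+)=\theta=1$ and $f_X(0^+)=F_X(0)=1/2$. Moreover,
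\[
\frac{\varphi_0(\xi)}{\varphi_+(\xi)}=\frac{1}{1+\ii\xi},\qquad \int_{-A}^{A}\frac{d\xi}{1+\ii\xi}=2\arctan A\longrightarrow\pi.
\]
Equation \eqref{eq:main} gives $0$, while the printed formula gives $-1$. Truncating the integral differently cannot produce $2\pi$, because the real part of the integrand is positive and integrates to $\pi$.
\end{example}

The factor of two is lost in CCGN's Lemma 2, which evaluates the inversion formula at the endpoint of the support. That lemma also asserts that the integral converges. This can fail, even with symmetric truncation.

\begin{proposition}\label{prop:diverge}
There is a model satisfying Assumptions \ref{as:1}--\ref{as:4} and 3L, with normal $\epsilon$, in which $\int_{-A}^{A}\varphi_0(\xi)/\varphi_+(\xi)\,d\xi$ is unbounded as $A\to\infty$.
\end{proposition}

Finally, if Assumption \ref{as:3} is read unconditionally, no formula can identify the effect. Observations far from the bunching point can hide a jump in the density of selection.

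\begin{example}[Identical data, different effects]\label{ex:local}
Keep $X^*$ and $Z$ from Example \ref{ex:constant}, and fix any $b>1$. Let
\[
s_b(x)=\begin{cases}x,&x\le0,\\ \min\{bx,\ b(1-x)/(b-1)\},&x>0,\end{cases}
\qquad Y(x)=x-s_b(x)+s_b(X^*)+Z.
\]
Then $Y=X^*+Z$, so the data are those of Example \ref{ex:constant} and $\epsilon=Z$. The selection function is $s_b$. For $t\in[0,1]$, the set $\{x\in(0,1):s_b(x)\le t\}$ has length $t/b+t(b-1)/b=t$. Hence $S$ is distributed as $X^*$, and Assumptions \ref{as:1}--\ref{as:4} hold with $\delta=1/b$. Yet $\AME=1-b$, which can be any negative number. Assumption 3L fails, since the left and right derivatives of $H$ at zero are $1/2$ and $1/(2b)$.
\end{example}

In fact, the local reading is exactly what the corrected formula requires.

\begin{proposition}\label{prop:sharp}
Under Assumptions \ref{as:1}--\ref{as:4}, with Assumption \ref{as:3} read unconditionally, Equation \eqref{eq:main} holds if and only if Assumption 3L holds.
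\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

The bunching design depends on one feature of the distribution of selection: near zero, it has the same mass on both sides, to first order. Working directly with that mass shortens the proof, and removes the need for a density of the outcome or a nonvanishing characteristic function.

The argument confirms CCGN's conclusion that bunching identifies the average marginal effect nonparametrically, but it halves the correction term in their formula. Estimators built on the formula should take this into account. We have not revisited the empirical estimates in CCGN, for which the consequences depend on how the boundary was handled in computation.

\begin{thebibliography}{99}

\bibitem[Caetano(2015)]{Caetano}
Caetano, C. (2015). A test of exogeneity without instrumental variables in models with bunching. \emph{Econometrica}, 83(4):1581--1600.

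\bibitem[Caetano et~al.(2025)]{CCGN}
Caetano, C., Caetano, G., Goff, L., and Nielsen, E. (2025). Identification of causal effects with a bunching design. arXiv:2507.05210, version of July 2025.

\bibitem[Caetano et~al.(2022)]{CCN22}
Caetano, C., Caetano, G., and Nielsen, E. (2022). Identification and estimation of average marginal treatment effects with a bunching design. Working paper.

\bibitem[Caetano et~al.(2024)]{CCN24}
Caetano, C., Caetano, G., and Nielsen, E. (2024). Correcting for endogeneity in models with bunching. \emph{Journal of Business \& Economic Statistics}, 42(3):851--863.

\bibitem[Delaigle and Gijbels(2006)]{DG}
Delaigle, A. and Gijbels, I. (2006). Estimation of boundary and discontinuity points in deconvolution problems. \emph{Statistica Sinica}, 16:773--788.

\bibitem[Fatou(1906)]{Fatou}
Fatou, P. (1906). S\'eries trigonom\'etriques et s\'eries de Taylor. \emph{Acta Mathematica}, 30:335--400.

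\bibitem[Lee et~al.(2013)]{Lee}
Lee, M., Hall, P., Shen, H., Marron, J.~S., Tolle, J., and Burch, C. (2013). Deconvolution estimation of mixture distributions with boundaries. \emph{Electronic Journal of Statistics}, 7:323--341.

\bibitem[Loomis(1943)]{Loomis}
Loomis, L.~H. (1943). The converse of the Fatou theorem for positive harmonic functions. \emph{Transactions of the American Mathematical Society}, 53:239--250.

\bibitem[Rudin(1987)]{Rudin}
Rudin, W. (1987). \emph{Real and Complex Analysis}. McGraw-Hill, third edition.

\bibitem[Saez(2010)]{Saez}
Saez, E. (2010). Do taxpayers bunch at kink points? \emph{American Economic Journal: Economic Policy}, 2(3):180--212.

\bibitem[Smith(1962)]{Smith}
Smith, W.~L. (1962). A note on characteristic functions which vanish identically in an interval. \emph{Proceedings of the Cambridge Philosophical Society}, 58.

\bibitem[Zhang and Karunamuni(2000)]{ZK}
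Zhang, S. and Karunamuni, R.~J. (2000). Boundary bias correction for nonparametric deconvolution. \emph{Annals of the Institute of Statistical Mathematics}, 52:612--629.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs}\label{ap:proofs}

\subsection{Proof of Lemma \ref{lem:count}}

Let $\lambda=H'(0)$. Since $H$ is continuous at zero, $\Pp(S=0,\ X^*<\delta)=0$. As $t\downarrow0$, each of the events
\[
\{0<S\le t,\ X^*<\delta\}\qquad\text{and}\qquad\{-t\le S<0,\ X^*<\delta\}
\]
has probability $\lambda t+o(t)$. Indeed, the first probability is $H(t)-H(0)$, and the second lies between $H(0)-H(-t)$ and $H(0)-H(-t-t^2)$.

We have $\theta S>0$ when $X\in I$, and $\theta S\le0$ when $X=0$. So, in some order and up to a null set, the two events are
\[
\{X\in I,\ |S|\le t\}\qquad\text{and}\qquad\{X=0,\ |S|\le t\}.
\]
Take $t=|s(x)|$ with $x\in I$. Since $|s|$ is strictly increasing on $I$, the first of these is $\{0<X\le x\}$. Dividing its probability by $x$ and letting $x\downarrow0$ gives $f_X(0^+)=\lambda|b|$. The second has probability $F_X(0)G(t)$ for every $t>0$, so $G(t)/t\to\lambda/F_X(0)=c$. \qed

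\subsection{Proof of Lemma \ref{lem:data}}

(i) Given $X=0$, we have $Y=\mu+S+\epsilon$. Here $\epsilon$ has mean zero, and $\theta S<0$ almost surely, because $\Pp(S=0,\ X=0)=0$. Hence $\mu-\E[Y\mid X=0]=-\E[S\mid X=0]$ has sign $\theta$.

\medskip\noindent
(ii) Given $X=x>0$, we have $Y=\mu+m(x)+\epsilon$, and $m(0^+)=0$. By Assumption \ref{as:4},
\[
\varphi_+(\xi)=\E[e^{\ii\xi(\mu+\epsilon)}\mid X^*=0]=\E[e^{\ii\xi(\mu+\epsilon)}\mid X=0].
\]
Since $S$ and $\epsilon$ are independent given $X=0$, it follows that $\varphi_0=R\,\varphi_+$.

\medskip\noindent
(iii) Let $D$ be the difference of two solutions. The function $\varphi_+$ is continuous with $\varphi_+(0)=1$, so $D=0$ on a real interval around zero. We have $|e^{\ii zv}|\le1$ when $\theta v\le0$ and $\theta\operatorname{Im}z\le0$. Thus $D$ extends continuously to the half-plane $\theta\operatorname{Im}z\le0$, and is holomorphic in its interior. By the Schwarz reflection principle, $D$ continues holomorphically across the interval on which it vanishes. By the identity theorem it vanishes in the open half-plane, and by continuity on the real line. \qed

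\subsection{Proof of Theorem \ref{thm:main}}

For $h>0$ and real $v$, direct integration gives
\begin{equation}\label{eq:kernel}
\int_{-\infty}^{\infty}e^{-h|\xi|}e^{\ii\xi v}\,d\xi=\frac{2h}{h^2+v^2}=\frac1h\int_{|v|/h}^{\infty}\frac{4u}{(1+u^2)^2}\,du.
\end{equation}
Put $v=S$ and take expectations given $X=0$. By Fubini's theorem,
\[
\int_{-\infty}^{\infty}e^{-h|\xi|}R(\xi)\,d\xi=\int_0^\infty\frac{G(hu)}{hu}\cdot\frac{4u^2}{(1+u^2)^2}\,du.
\]
By Lemma \ref{lem:count} and $G\le1$, the ratio $G(t)/t$ is bounded on $(0,\infty)$ and tends to $c$ as $t\downarrow0$. The weight $4u^2/(1+u^2)^2$ integrates to $\pi$. Dominated convergence therefore gives
\[
J=\pi c=\frac{\pi f_X(0^+)}{F_X(0)\,|b|}.
\]
Solving for $|b|$ and substituting in \eqref{eq:decomp} proves \eqref{eq:main}. Its right-hand side is identified by Lemma \ref{lem:data}.

For the last claim, suppose that $B(A):=\int_{-A}^{A}R(\xi)\,d\xi$ converges, so that $B$ is bounded. Integration by parts gives $\int e^{-h|\xi|}R(\xi)\,d\xi=\int_0^\infty e^{-u}B(u/h)\,du$, which tends to $\lim_{A\to\infty}B(A)$ as $h\downarrow0$. \qed

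\section{Proofs for Section \ref{sec:amend}}\label{ap:amend}

\subsection{Proof of Proposition \ref{prop:diverge}}

We adapt the textbook construction of a divergent Fourier series \citep[Chapter 5]{Rudin}. Let $\mathcal C$ be the space of continuous real functions that vanish outside $(0,1)$, with the supremum norm. On $\mathcal C$, the functionals
\[
L_A(g):=\int_0^1g(t)\,\frac{\sin At}{t}\,dt,\qquad A=1,2,\dots,
\]
have norms $\int_0^1|\sin At|\,t^{-1}dt\to\infty$. By the uniform boundedness principle, $L_A(g)$ is unbounded for some $g\in\mathcal C$. The functionals stay bounded at the function $\max\{t(1-t),0\}$. Subtracting a multiple of this function and rescaling, we may assume that $\int g=0$ and $|g|<1/e$.

In Example \ref{ex:constant}, change the density of $X^*$ on $(-\infty,0]$ to $(e^x+g(-x))/2$. The density is still positive and continuous on $(-\infty,1)$, so all the assumptions still hold. Now $\int_{-A}^A\varphi_0/\varphi_+=2\arctan A+2L_A(g)$, which is unbounded. \qed

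\subsection{Proof of Proposition \ref{prop:sharp}}

Sufficiency is Theorem \ref{thm:main}. For necessity we use the theorem of \citet{Loomis}: if $\nu$ is a finite positive Borel measure on $\mathbb R$ and $\frac1\pi\int\frac{h}{h^2+v^2}\,\nu(dv)\to\ell<\infty$ as $h\downarrow0$, then $\nu([-t,t])/(2t)\to\ell$ as $t\downarrow0$.

Assumption \ref{as:3} gives $s(0)=0$ and $\Pp(S=0)=0$. The proof of Lemma \ref{lem:data} uses nothing more from Assumption 3L, so that lemma still applies. If \eqref{eq:main} holds, comparison with \eqref{eq:decomp} gives $J=\pi c$. Let $\nu$ be the distribution of $S$ given $X=0$. By \eqref{eq:kernel}, Loomis's theorem applies with $\ell=c/2$, so $G(t)/t\to c$. Equivalently,
\[
\Pp(X=0,\ |S|\le t)/t\longrightarrow f_X(0^+)/|b|.
\]
Every small $t>0$ equals $|s(x)|$ for some $x\in I$, so Assumption \ref{as:1} also gives
\[
\Pp(X\in I,\ |S|\le t)/t=\Pp(0<X\le x)/|s(x)|\longrightarrow f_X(0^+)/|b|.
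\]
As in the proof of Lemma \ref{lem:count}, these two limits are the one-sided derivatives of $H$ at zero. They agree, so Assumption 3L holds. \qed

\end{document}
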